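# Robust and Bayesian Planning with Low-Dimensional Uncertain Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning under a fixed but unknown transition kernel is posed either against the worst kernel of an ambiguity set or on average over a prior. When the uncertainty couples different states, good policies must learn while they act. The known general guarantees are then exponential, even if the kernel depends on a single unknown number. We determine the complexity of both problems for kernels that are linear in a fixed number $k$ of weights. Our tool is a library of likelihoods, similar in form to *robust successor features*, that evaluates every history-dependent policy, under all dynamics at once, in one reference MDP. For horizon $H$, accuracy $\epsilon$ and $\ell=\log(H/\epsilon)$, both problems can be solved in time polynomial in the input times $\exp(O(\ell^2))$ if $k=2$, and times $\exp(O(\ell^k/\log^{k-1}\ell))$ if $k\ge3$. Both exponents are optimal under the Exponential Time Hypothesis, and they are unconditionally optimal as bounds on memory. For mixtures of $k$ kernels we also give an approximation scheme that is polynomial in the input and the horizon, with a degree independent of $\epsilon$.

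## 1 Introduction

An agent whose environment is known up to a few physical parameters has to identify those parameters while it acts. Two research traditions formalize what it should do.

In *robust MDPs* (Iyengar, 2005; Nilim and El Ghaoui, 2005), the agent maximizes its worst-case return over an ambiguity set of kernels. Dynamic programming applies when the set is rectangular, that is, when the kernel is chosen independently at each state. One shared parameter, such as a slip probability, destroys this property. Without rectangularity the problem is NP-hard and optimal policies depend on the history (Wiesemann et al., 2013), and solving such models is a standing challenge (Li et al., 2023). Suilen and Pérez (2026) recently proved that the exact discounted problem is undecidable, although its value can be approximated. They also showed that optimal policies may need infinite memory even when the set is a line segment.

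In *Bayes-adaptive MDPs* (Martin, 1967; Duff, 2002), the agent maximizes its average return under a prior. One standard method expands the tree of histories, which is exponential in the horizon. The other keeps a count for each distinct uncertain transition probability, which is exponential in the number of such probabilities.

Neither tradition says whether *few parameters* make near-optimal planning tractable. To our knowledge the question was open even for one parameter. The obstacle is that the likelihood of a history is a polynomial of degree up to $H$, so even a one-dimensional parameter has a high-dimensional posterior.

We answer the question for every fixed number of parameters. We use the linear-kernel model of Nikulski et al. (2026), and our construction resembles their robust successor features (RSF), which are computed under reference dynamics and then queried bilinearly with the dynamics and reward of another task. Their query is exact only for the first transition. Ours is accurate for the whole trajectory, and we determine how many references this requires. Let

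$$\Lambda_2(\ell)=\ell^2,\qquad \Lambda_k(\ell)=\ell^k/(\log\ell)^{k-1}\quad(k\ge3),$$

and let $N$ be the input length. We contribute the following.

- A **quasi-polynomial algorithm** for ambiguity sets and priors of affine dimension $k-1$, running in time $\mathrm{poly}(N)\exp(O(\Lambda_k(\log(H/\epsilon))))$. It needs no rectangularity, conjugacy or identifiability.
- An **efficient polynomial-time approximation scheme** for mixtures of $k$ kernels, running in time $\mathrm{poly}(N,H)\exp(O(\log^{2k}(1/\epsilon)))$.
- **Matching lower bounds** showing that $\Lambda_k$ is the right exponent for every $k\ge2$. They hold for time under the Exponential Time Hypothesis (ETH), and for memory unconditionally.

**Structure.** Section 2 defines the problems and Section 3 introduces libraries of RSF. Sections 4 and 5 state the upper and lower bounds, and Section 6 discusses them. The proofs are in Appendix A.

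**Notation.** The integer $k\ge2$ is fixed, and all hidden constants and polynomial degrees depend only on $k$. We write $\Delta_k$ for the probability simplex in $\mathbb R^k$ and $\mathbf 1$ for the all-ones vector. We assume that $1/\epsilon\ge10$ is an integer.

## 2 Preliminaries

This section fixes the model and recalls a related construction. Appendix B discusses further related work.

### 2.1 MDPs with Linear Kernels

There are finite sets of states $\mathcal S$ and actions $\mathcal A$, an initial state, and a horizon $H$. The kernel and the reward at step $t$ are

$$P_p(s'|s,a)=\varphi(s,a,s')^\top p,\qquad r_t=\phi_t(s_{t-1},a_{t-1},s_t)^\top w,$$

with $p\in\mathbb R^k$ and $w\in\mathbb R^d$. The inputs $\varphi,\phi,w$ are rational, and each of the $k$ coordinates of $\varphi$ is itself a kernel. A *factor* is a nonzero linear function $f(p)=\varphi(s,a,s')^\top p$, and $\|f\|$ denotes its largest coefficient. Rewards are nonnegative and sum to at most $1$ along every possible trajectory.

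The weights $p$ lie in a set $\mathcal K$, which is one of the following:

- in the *mixture case*, $\mathcal K=\Delta_k$;
- in the *affine case*, $\mathcal K=\{p\in[-1,1]^k:\mathbf 1^\top p=1,\ P_p\ge0\}$.

The affine case covers every family of kernels of affine dimension $k-1$. To see this, take the polytope of all kernels in the affine hull of the family, and use a spanner of its vertices (Lem. 2) as the coordinates of $\varphi$.

A policy $\pi$ may use the whole history and private randomness, but it does not observe $p$. Its expected total reward is $V^\pi_{w,p}$.

### 2.2 Robust and Bayesian Planning

For an ambiguity set $\mathcal T\subseteq\mathcal K$ or a prior $\mu$ on $\mathcal K$, the two problems are

$$\sup_\pi\inf_{p\in\mathcal T}V^\pi_{w,p}\qquad\text{and}\qquad\sup_\pi\mathbb E_{p\sim\mu}V^\pi_{w,p}.\tag{1}$$

To *$\epsilon$-solve* a problem is to output its value up to $\epsilon$ together with an $\epsilon$-optimal policy.

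Both problems can be moved to a grid. Let $\vartheta=\epsilon/H$, $n=2kH/\epsilon$, $\Delta^\circ=\{y\in\Delta_k:y_i\ge\frac1{2k}\ \forall i\}$, and

$$G=\tfrac1n\mathbb Z^k\cap\big((1-\vartheta)\mathcal K+\vartheta\Delta^\circ\big).$$

Then $G\subseteq\mathcal K$ and $|G|\le(2n+1)^{k-1}$. For $q\in\mathcal K$, obtain $[q]$ from $(1-\vartheta)q+\vartheta\mathbf 1/k$ by rounding the first $k-1$ coordinates down to multiples of $1/n$ and raising the last one to keep the sum.

**Lemma 1.** *Let $f$ be a factor.*

*(a) For $q\in\mathcal K$ we have $[q]\in G$ and $f([q])\ge(1-\epsilon/H)f(q)$. Hence $|V^\pi_{w,[q]}-V^\pi_{w,q}|\le\epsilon$ for every $\pi$.*

*(b) For $p\in\operatorname{conv}G$ we have $\|f\|/n\le f(p)\le k\|f\|$.*

We use $\mathcal T$ and $\mu$ only through their images under $[\cdot]$, which we assume computable in time $\mathrm{poly}(N,H,1/\epsilon)$. Since $k$ is fixed, this holds for finite sets, polytopes and ellipsoids, and for priors that are finitely supported or uniform on a polytope.

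### 2.3 Robust Successor Features

Successor features write a value as $\psi^\top w$, where $\psi$ is the expected sum of reward features (Barreto et al., 2017). Nikulski et al. (2026) replace $\psi$ by a matrix $\tau$ computed under reference weights $q$, and they estimate the value in a task $(w,p)$ by $p^\top\tau w$. This estimate follows $p$ for one transition and $q$ afterwards. Their transfer bound therefore contains a term that grows with the distance between $p$ and the references in the library.

## 3 Libraries of Robust Successor Features

The query $p^\top\tau w$ reweights the first reference transition by $f(p)/f(q)$. To be correct for all transitions, the reward at step $t$ must be reweighted by a product of $t$ such ratios. This product is no longer linear in $p$, but as a vector indexed by $G$ it can be treated as one more feature. There are exponentially many products, so we keep a library of representatives and let the reference change along the trajectory.

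**Definition 1 (Library).** A *library* is a finite set $\mathcal C$ of entries, layered by time, with an initial entry $m_0$. Each entry $m$ carries reference weights $q_m\in\operatorname{conv}G$ and a vector $\lambda_m\in\mathbb R_{\ge0}^G$. A possibly randomized rule produces $m_{t+1}$ from $(m_t,s_t,a_t,s_{t+1})$.

A policy can run the update rule itself, so we let policies see the entries. The *reference MDP* has states $(s,m)$ and draws $s_{t+1}$ from $P_{q_{m_t}}(\cdot|s_t,a_t)$. It contains no unknown parameter. The robust successor features of $\pi$ are

$$\tau^\pi=\mathbb E^\pi_{\rm ref}\Big[\sum_{t=1}^H\lambda_{m_t}\,\phi_t(s_{t-1},a_{t-1},s_t)^\top\Big]\in\mathbb R^{G\times d}.$$

Let $e_p$ be the unit vector of $p\in G$. The library has *error* $\rho$ if

$$\big|V^\pi_{w,p}-e_p^\top\tau^\pi w\big|\le\rho\tag{2}$$

for all policies $\pi$, all $p\in G$, and all rewards as in Section 2.1.

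**Proposition 1.** *Given a library with error $\rho$, both problems in (1) can be $2(\rho+\epsilon)$-solved in time polynomial in $N$, $H$, $1/\epsilon$ and the description length of the library. The resulting policy depends only on $(s_t,m_t)$.*

## 4 Computing Small Libraries

It remains to build small libraries with small error. Algorithm 1 stores normalized likelihoods. It takes the posterior mean under the uniform prior on $G$ as the reference, and it adds an entry only when no existing entry is close.

> **Algorithm 1: Greedy library**
>
> 1. Set $\mathcal C_0=\{\mathbf 1\}\subset\mathbb R^G$. Identify each entry with its vector $\lambda$, and let $q_\lambda=\frac1{|G|}\sum_{p\in G}\lambda(p)\,p$.
> 2. For $t=0,\dots,H-1$, each $\lambda\in\mathcal C_t$ and each factor $f$:
>    - compute $\lambda^f(p)=\lambda(p)f(p)/f(q_\lambda)$ for $p\in G$;
>    - if no $\lambda'\in\mathcal C_{t+1}$ has $\|\lambda'-\lambda^f\|_\infty\le\epsilon/H$, add $\lambda'=\lambda^f$ to $\mathcal C_{t+1}$;
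>    - let transitions with factor $f$ update $\lambda$ to such a $\lambda'$.

**Theorem 1.** *In both the affine and the mixture case, Algorithm 1 returns a library with error $\epsilon$ and $\exp(O(\Lambda_k(\log(H/\epsilon))))$ entries. Hence both problems in (1) can be $\epsilon$-solved in time*

$$\mathrm{poly}(N)\cdot\exp\big(O(\Lambda_k(\log(H/\epsilon)))\big).$$

The size bound does not depend on the numbers of states and actions. The reason is that, where a likelihood is not negligible, all but a few of its factors are nearly constant. Their total effect is captured by one polynomial of low degree.

Algorithm 1 pays for an error at every step, which makes its bound superpolynomial in $H$. For mixtures we avoid this by splitting each log-ratio $\log(f(p)/f(q))$ in two. The first part is the linear term that the original RSF query captures. It has $k$ coefficients and can be stored almost exactly. The second part is a remainder. If the reference moves toward the true weights, the remainders have total size only $\mathrm{poly}(\epsilon^{-1}\log H)$, so they can be stored coarsely by unbiased rounding.

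**Theorem 2.** *In the mixture case, both problems in (1) can be $\epsilon$-solved in time*

$$\mathrm{poly}(N,H)\cdot\exp\big(O(\log^{2k}(1/\epsilon))\big).$$

## 5 Lower Bounds

ETH implies that 3-SAT with $v$ variables has no algorithm running in time $2^{o(v)}$ (Impagliazzo and Paturi, 2001). A *controller* is a policy with a finite memory. It chooses actions from the current state, time and memory, and it updates the memory from each observed transition. Both steps may be randomized.

**Theorem 3.** *Fix $k\ge2$ and consider either problem in (1) in the mixture case, with $\mathcal T=\Delta_k$ or with $\mu$ uniform on $\Delta_k$.*

*(a) Under ETH, no algorithm $\epsilon$-solves it in time $\mathrm{poly}(N,H)\exp(o(\Lambda_k(\log(1/\epsilon))))$.*

*(b) For arbitrarily small $\epsilon$, there are instances in which every $\epsilon$-optimal controller has $\exp(\Omega(\Lambda_k(\log(1/\epsilon))))$ memory states.*

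*Both statements hold with $H=\mathrm{polylog}(1/\epsilon)$.*

Thus the exponent in Theorem 1 is optimal up to a constant factor, as a function of $H/\epsilon$. In particular, ETH excludes a fully polynomial approximation scheme even for a line segment. In the proof, the agent writes a truth assignment into its own posterior, and the rewards later read it back.

## 6 Discussion

**Zero-shot transfer.** Both libraries depend only on $\varphi$, $H$ and $\epsilon$. One library serves every reward, prior and ambiguity set. Minimax regret is also covered, by subtracting the optimal value of each $p\in G$ in the linear program of Proposition 1.

**Discounting.** For rewards in $[0,1]$ and values normalized by $1-\gamma$, Theorems 1 and 2 apply with $H=\lceil\log(1/\epsilon)/(1-\gamma)\rceil$ and $\phi_t=(1-\gamma)\gamma^{t-1}\phi$. Theorem 3 carries over with $\gamma=1-1/H$. For this, put the clock in the state and divide the reward at step $t$ by $3\gamma^{t-1}$, which scales all values by $1/(3H)$.

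**Limitations.** Theorem 2 covers any set inside a polytope of kernels with a bounded number of vertices. We do not know whether polynomial dependence on $H$ is possible in the full affine case, or whether its exponent $\log^{2k}(1/\epsilon)$ can be lowered to $\Lambda_k(\log(1/\epsilon))$. The hidden constants are large, and we make no claim of practical efficiency.

## Appendix A: Theoretical Results

We begin with the reductions (A.1). We then bound the error and size of the greedy library (A.2), construct the library for mixtures (A.3), and prove the lower bounds (A.4).

**Remark 1 (Notation).** For $x>-1$ let

$$\xi(x)=x-\log(1+x)=x^2\int_0^1\frac{z\,dz}{1+zx}.\tag{3}$$

This function is nonnegative and increases with $|x|$ on each side of $0$. It satisfies $\xi(x)\ge x^2/4$ for $x\le1$.

**Lemma 2 (Spanners; Awerbuch and Kleinberg, 2008).** *Let $R$ be a finite set of rational vectors of rank $k'$. Let $v_1,\dots,v_{k'}\in R$ span a parallelepiped of maximal volume; we call them a* spanner. *Then every $p\in R$ equals $\sum_i\alpha_i(p)v_i$ with $|\alpha_i(p)|\le1$. A basis in $R$ with $|\alpha_i(p)|\le2$ can be found in polynomial time even when $k'$ is not fixed.*

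### A.1 Reductions

**Proof of Lemma 1.** Rounding preserves the sum and lowers no coordinate by more than $1/n=\vartheta/(2k)$. So $[q]=(1-\vartheta)q+\vartheta y$ with $y\in\Delta^\circ$, which gives $[q]\in G$ and $f([q])\ge(1-\vartheta)f(q)$. Every trajectory is therefore at least $1-\epsilon$ times as likely under $[q]$ as under $q$, and the two laws are within $\epsilon$ in total variation.

For (b), $f$ is nonnegative on $\mathcal K$ and at least $\|f\|/(2k)$ on $\Delta^\circ$. The upper bound follows from $\mathcal K\subseteq[-1,1]^k$. $\square$

**Proof of Proposition 1.** The matrix $\tau^\pi$ is linear in the state-action occupancies of $\pi$ in the reference MDP. These range over the usual flow polytope, and each point of it is attained by a randomized Markov policy of that MDP (Puterman, 1994). Hence maximizing $\min_{q\in\mathcal T}e_{[q]}^\top\tau^\pi w$ or $\mathbb E_{q\sim\mu}e_{[q]}^\top\tau^\pi w$ is a linear program of polynomial size. By (2) and Lem. 1(a), these objectives are within $\rho+\epsilon$ of those in (1) for every policy. $\square$

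### A.2 The Greedy Library

Every entry of Algorithm 1 has mean $1$ over $G$ and is proportional to a product of at most $H$ factors. In particular $q_\lambda\in\operatorname{conv}G$, and all numbers have length $\mathrm{poly}(N,n)$.

**Lemma 3.** *The greedy library has error $\epsilon$.*

*Proof.* Fix $p\in G$ and condition on the private randomness of $\pi$. At a history of length $t$ with entry $\lambda_t$, let $V_t$ be the expected remaining reward under $p$. Let $\hat V_t$ be the reference expectation of $\sum_{j>t}\lambda_j(p)r_j$. We show by backward induction that $|\hat V_t-\lambda_t(p)V_t|\le(H-t)\epsilon/H$.

The case $t=H$ is trivial. For $t<H$, write $f$ for the factor leading to $s'$ under the chosen action. Then

$$\hat V_t=\sum_{s'}f(q_{\lambda_t})\big(\lambda_{t+1}(p)r_{t+1}+\hat V_{t+1}\big).$$

Replacing $\hat V_{t+1}$ by $\lambda_{t+1}(p)V_{t+1}$ costs at most $(H-t-1)\epsilon/H$. Since $r_{t+1}+V_{t+1}\in[0,1]$, then replacing $\lambda_{t+1}$ by $\lambda_t^f$ costs at most $\epsilon/H$. What remains is $\lambda_t(p)\sum_{s'}f(p)(r_{t+1}+V_{t+1})=\lambda_t(p)V_t$. Taking $t=0$ gives (2). $\square$

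**Lemma 4.** *Let $\ell\ge\log n$. For a product $L$ of at most $H$ factors, let $\bar L=L/\max_GL$. These functions can be partitioned into $\exp(O(\Lambda_k(\ell)))$ classes so that any two in one class differ by at most $e^{-\ell}$ on $G$.*

*Proof.* We assign a short description to $L=\prod_tf_t$. Let $\delta=1/2$ if $k=2$, and $\delta=\min(1/2,\ell^{-1/4})$ otherwise.

*The relevant region.* Let $R=\{p\in G:\bar L(p)\ge e^{-\ell}\}$, with spanner $v_1,\dots,v_{k'}$. Let $R'\supseteq R$ be the set of points of $G$ of the form $\sum_i\alpha_iv_i$ with all $|\alpha_i|\le1$. Let $q$ be the average of the $v_i$, and define the linear functions

$$u_t(p)=f_t(p)/f_t(q)-\mathbf 1^\top p.$$

We have $\sum_iu_t(v_i)=k'u_t(q)=0$. By Lem. 1(a), $L(q)\le2\max_GL$. Therefore

$$\sum_t\sum_i\xi(u_t(v_i))=\sum_i\log\frac{L(q)}{L(v_i)}\le k(\ell+1).\tag{4}$$

*Heavy factors.* Call $t$ heavy if $|u_t(v_i)|>\delta/k$ for some $i$. Each heavy $t$ contributes at least $\delta^2/(4k^2)$ to (4), so there are $O(\ell/\delta^2)$ of them. Let $\hat f_t$ be $f_t/\|f_t\|$ with its coefficients rounded to $O(\ell)$ bits. By Lem. 1(b) and $H\le n\le e^\ell$, this precision can be chosen so that the logarithm changes by at most $e^{-\ell}/(8H)$ on $G$.

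*Light factors.* For every other $t$, linearity gives $|u_t|\le\delta$ on $R'$. The Taylor polynomial of $\log(1+u_t)$ of degree $D$ has error at most $2\delta^{D+1}$ there. This is below $e^{-\ell}/(8H)$ for some $D=O(\ell/\log(1/\delta))$.

Hence some polynomial $\Pi$ of degree at most $D$ satisfies

$$\Big|\log\bar L-\sum_{t\text{ heavy}}\log\hat f_t-\Pi\Big|\le e^{-\ell}/4\quad\text{on }R'.$$

By Lem. 1(b), $|\Pi|=O(H\log n)\le e^{O(\ell)}$ on $R'$. The restrictions to $R'$ of polynomials of degree at most $D$ form a space of dimension at most $(D+1)^{k-1}$. By the volume bound, its ball of radius $e^{O(\ell)}$ in the maximum norm has an $(e^{-\ell}/4)$-net of size $\exp(O(\ell(D+1)^{k-1}))$. Fix one such net for each $R'$.

*The description.* It consists of the spanner, the list of the $\hat f_t$, and the net point nearest to $\Pi$. Its length is

$$O\big(\ell+\ell^2/\delta^2+\ell\,(\ell/\log(1/\delta))^{k-1}\big)=O(\Lambda_k(\ell)).$$

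Suppose two functions have the same description. Outside $R'$ both lie in $(0,e^{-\ell})$. On $R'$ both are at most $1$ and their logarithms differ by at most $e^{-\ell}$. In both cases the functions differ by at most $e^{-\ell}$. $\square$

**Proof of Theorem 1.** Every entry is some $\bar L$ divided by its mean, and this mean is at least $1/|G|$. So entries from the same class of Lem. 4 differ by at most $2|G|^2e^{-\ell}$. For $\ell=\log(2n|G|^2)=O(\log(H/\epsilon))$, this is at most $\epsilon/H$. Each layer therefore contains at most one entry per class. Lem. 3 and Proposition 1, applied with $\epsilon/4$, complete the proof. $\square$

### A.3 A Library of Size Polynomial in the Horizon

Here $\mathcal K=\Delta_k$, so the points of $G$ have positive coordinates.

**Definition 2 (Regions).** Let $\beta=1/(2\cdot k!)$. Regions form a tree with root $G$. For each region $R$, fix a spanner $v_1,\dots,v_{k'}$ with coordinates $\alpha(p)$. The children of $R$ are the nonempty sets

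$$R_c=\{p\in R:|c^\top\alpha(p)|\le\beta\},$$

where $\|c\|_\infty=1$ and the entries of $c$ are multiples of $\beta/(2k)$.

Let $\bar p_i=\max_{p\in R}p_i$. The *reference* $q$ of $R$ is the average of $k$ points of $R$, the $i$-th of which attains $\bar p_i$. Thus $\bar p_i/k\le q_i\le\bar p_i$.

**Lemma 5.** *Every branch of the tree has at most $N_e=O(\log n)$ regions. Hence there are $n^{O(1)}$ regions.*

*Proof.* Take $k'$ points of $R_c$ and form the matrix whose columns are their coordinates $\alpha$. Replacing a row $i$ with $|c_i|=1$ by the row of values $c^\top\alpha$ preserves the absolute determinant. This determinant is therefore at most $k!\,\beta=1/2$. So a child has either smaller rank or at most half the spanner volume. Since $G\subset\frac1n\mathbb Z^k\cap\Delta_k$, spanner volumes lie in $[n^{-k},1]$. Finally, each region has $O(1)$ children. $\square$

Let $X=CN_e/\epsilon$ for a sufficiently large integer constant $C$, and set $\theta=X^{-3}$ and $\eta=X^{-8}$.

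Consider a step taken in region $R$ from a pair $(s,a)$, with factors $f_{s'}$. Define

$$u_{s'}(p)=\frac{f_{s'}(p)}{f_{s'}(q)}-\mathbf 1^\top p,\qquad I(p,p')=\sum_{s'}f_{s'}(q)\,u_{s'}(p)\,u_{s'}(p'),\qquad\iota=\sum_iI(v_i,v_i).$$

Write $u$ for the function of the observed successor, $\tilde u=(1-\theta)u$, and $\sigma=\max_Ru^2$.

For $p\in R$ we have $p\le kq$ coordinatewise, so $0\le1+u(p)\le k$. Also $f_{s'}(p)=f_{s'}(q)(1+u_{s'}(p))$ and $\sum_{s'}f_{s'}(q)u_{s'}=0$. Hence, for $p,p'\in R$ and $s'\sim P_p(\cdot|s,a)$,

$$\mathbb E\,u(p')=I(p,p'),\quad\mathbb E\,u(p')^2\le kI(p',p'),\quad I(p,p)\le k\iota,\quad\mathbb E\,\sigma\le k^2\iota.\tag{5}$$

The last two bounds use $u(p)^2\le k\sum_iu(v_i)^2$. The first identity also gives $|I(p,p')|\le k$.

**Definition 3 (Cells).** Two points of $R$ lie in the same *cell* if they have the same value of $\lceil\log_2\max(p_i,\theta\bar p_i)\rceil$ for every $i$. Let $\mathcal F_R$ be the space of functions on $R$ that are polynomials of degree at most $D$ on each cell.

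**Lemma 6.** *For a suitable $D=O(\log X)$:*

*(a) $J:=\dim\mathcal F_R=O(\log^{2k-1}X)$, and functions in $\mathcal F_R$ restrict to functions in $\mathcal F_{R_c}$;*

*(b) for each transition one can compute a rational $\Pi\in\mathcal F_R$ with $|\Pi-\xi(\tilde u)|\le\sigma X^{-3}$ and $|\Pi|\le2\sigma X^3$ on $R$.*

*Proof.* (a) There are $O(\log^kX)$ cells, and each contributes dimension at most $(D+1)^{k-1}$. Passing to a child can only lower $\bar p$, so each cell of the child lies in a cell of the parent.

(b) Let $\tilde p=(1-\theta)p+\theta q$, so that $1+\tilde u(p)=f(\tilde p)/f(q)\ge\theta$. The coordinate $\tilde p_i$ is between $1/k$ and $2$ times $\max(p_i,\theta\bar p_i)$. It therefore varies by a factor of at most $4k$ on a cell. Since $f$ has nonnegative coefficients, the same holds for $h=1+z\tilde u\ge\theta$, for every $z\in[0,1]$.

Let $\bar h$ be the maximum of $h$ on the cell. Keeping the terms $j\le D-2$ of $1/h=\bar h^{-1}\sum_{j\ge0}(1-h/\bar h)^j$ leaves an error of at most $(1-\frac1{4k})^{D-1}/\theta$. This is at most $X^{-3}$ for a suitable $D=O(\log X)$.

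Substituting in (3) gives an element of $\mathcal F_R$ within $\sigma X^{-3}/2$ of $\xi(\tilde u)$. Linear programming against rational approximations of $\xi(\tilde u)$ then finds $\Pi$. Finally, (3) gives $\xi(\tilde u)\le\sigma/\theta$. $\square$

Apply Lem. 2 to the evaluation functionals on $\mathcal F_R$. This gives points $x_1,\dots,x_J\in R$ and a basis $\Phi_j$ with $|\Phi_j|\le2$, such that $F=\sum_jF(x_j)\Phi_j$ for all $F\in\mathcal F_R$. To *round* $F$ is to move each $F(x_j)$ to an adjacent multiple of $\eta$, independently and without bias. We take $C$ large enough that $J\le X$.

**The library.** An *epoch* is the time spent in one region. An entry stores:

- the time, a region $R$, and a rounded function $F\in\mathcal F_R$;
- the sums $U_i=\sum u(v_i)$ and $I_{ij}=\sum I(v_i,v_j)$ over the current epoch;
- the sum $\Sigma=\sum\sigma$ and the $k$ coefficients of $Y=\sum u$, both over all steps.

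Each summand is rounded up to a multiple of $n^{-2}$, so each stored sum has error at most $1/n$. Initially $R=G$ and everything else is zero. After a transition, the update is as follows.

1. Add to the sums. Fail if $\Sigma>X^2$.
2. Replace $F$ by the rounding of $F+\Pi$.
3. If $I_{ii}\ge X$ for some $i$, take the least such $i$ and set $g_j=I_{ji}-U_i$. Let $c$ be $g/\|g\|_\infty$ with entries rounded to the nearest multiple of $\beta/(2k)$; we show below that $g\ne0$. Fail if $R_c$ is empty. Otherwise move to $R_c$, reset the epoch sums, restrict $F$ to $R_c$, and round it.
4. Fail if $\|F\|_\infty>X^7$.

Failure is permanent and has $\lambda=0$ and an arbitrary reference. Any other entry uses the reference of $R$ and a rational approximation, with relative error $\epsilon$, of

$$\lambda(p)=\mathbb 1[p\in R]\,\exp\big((1-\theta)Y(p)-F(p)\big).$$

Within an epoch, $\sum I(v_i,v_i)\le X+k$ for each $i$. Step 2 is executed only while $\Sigma\le X^2$. So on every trajectory

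$$\sum_t\iota_t\le N_ek(X+k)=O(\epsilon X^2),\qquad\sum_t\|\Pi_t\|_\infty\le2X^5,\tag{6}$$

where the sums run over the executions of steps 1 and 2, respectively.

Say that $p\in G$ is *alive* at time $t$ if no failure has occurred and $p$ lies in the current region. Regions are nested, so $p$ was then alive at all earlier times.

**Lemma 7.** *Under true weights $p\in G$ and any policy, $p$ is alive at time $H$ with probability $1-O(\epsilon)$.*

*Proof.* We bound the three ways in which $p$ can cease to be alive.

*Step 1.* By (5) and (6), the expected sum of $\sigma$ over the steps that begin with $p$ alive is $O(\epsilon X^2)$. Markov's inequality gives probability $O(\epsilon)$.

*Step 3.* Consider the linear function

$$g^*(y)=\sum_t\big(I_t(y,v_i)-u_t(v_i)\,\mathbf 1^\top y\big),$$

summed over the epoch. Then $|g_j-g^*(v_j)|\le1$. Since $u_{s'}(q)=0$ for every $s'$, we have $g^*(v_i)-g^*(q)=\sum_tI_t(v_i,v_i)\ge X-1$. Since $q\in\operatorname{conv}R$, we have $|g^*(q)|\le k\max_j|g^*(v_j)|$. Hence $\|g\|_\infty=\Omega(X)$. For $p\in R$,

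$$|c^\top\alpha(p)|\le\frac{|g^*(p)|+k}{\|g\|_\infty}+\frac\beta2,$$

so $p\notin R_c$ forces $|g^*(p)|=\Omega(X)$.

Condition on the start of an epoch with $p$ alive. By (5), for each fixed $i$ the sum $g^*(p)$ is a stopped martingale with variance at most $k(X+k)$. Chebyshev's inequality and a union bound over $i$ and the epochs give probability $O(N_e/X)=O(\epsilon)$.

*Step 4.* In step 2, $F(x_j)$ changes by an unbiased rounding of $\Pi(x_j)$. This change never has the opposite sign to $\Pi(x_j)$, so its expected absolute value is $|\Pi(x_j)|$. Each rounding in step 3 changes $F$ by at most $2J\eta$. By (6),

$$\mathbb E\max_t\|F_t\|_\infty\le4JX^5+2J\eta N_e=O(X^6).$$

Markov's inequality gives probability $O(1/X)=O(\epsilon)$. $\square$

**Lemma 8.** *This library has error $O(\epsilon)$.*

*Proof.* Fix $p\in G$ and $\pi$. Let $\mathbb P$ be the true law of the trajectory and the entries. Let $\tilde{\mathbb P}$ be the law obtained by using the weights $\tilde p=(1-\theta)p+\theta q$ while $p$ is alive, and $p$ afterwards.

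*The two laws are close.* While $p$ is alive, the one-step KL divergence is at most the $\chi^2$ divergence, which is

$$\sum_{s'}\frac{\theta^2(f_{s'}(p)-f_{s'}(q))^2}{f_{s'}(\tilde p)}\le\theta I(p,p).$$

By the chain rule, (5) and (6), $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})=O(\epsilon/X)=O(\epsilon^2)$. Pinsker's inequality gives total variation distance $O(\epsilon)$.

*Change of measure.* Let $A_t$ be the event that $p$ is alive at time $t$. Off $A_t$ we have $\lambda_{m_t}(p)=0$. On $A_t$, the density of $\tilde{\mathbb P}$ with respect to the reference law up to time $t$ is $\prod_{j\le t}(1+\tilde u_j(p))>0$. Thus

$$e_p^\top\tau^\pi w=\tilde{\mathbb E}\sum_t\mathbb 1_{A_t}Z_tr_t,\qquad Z_t=\frac{\lambda_{m_t}(p)}{\prod_{j\le t}(1+\tilde u_j(p))}.\tag{7}$$

Let $W_t$ be the total change of $F(p)$ caused by the roundings performed up to time $t$ while $p$ lies in the current region. On $A_t$ we have $F(p)=\sum_{j\le t}\Pi_j(p)+W_t$. By Lem. 6(b) and $\Sigma\le X^2$, the sum $\sum_j\Pi_j(p)$ is within $1/X$ of $\sum_j\xi(\tilde u_j(p))$. Since $\log(1+\tilde u)=\tilde u-\xi(\tilde u)$, we get $Z_t=\exp(-W_t+O(\epsilon))$ on $A_t$.

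*The rounding errors are small.* Viewed one rounding at a time, $W$ is a martingale with increments at most $2J\eta\le1/2$ in absolute value. The conditional variance is at most $4J\eta\|\Pi\|_\infty$ in step 2 and at most $4J\eta^2$ in step 3. By (6), these variances sum to at most $v=O(X^{-2})=O(\epsilon^2)$ on every trajectory.

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\tilde{\mathbb E}e^{\pm2W_H}\le e^{4v}$. With $W^*=\max_t|W_t|$, Doob's $L^2$ inequality gives $\tilde{\mathbb E}(W^*)^2\le4v$ and $\tilde{\mathbb E}e^{2W^*}\le8e^{4v}$. By Cauchy–Schwarz,

$$\tilde{\mathbb E}\max_t\mathbb 1_{A_t}|Z_t-1|\le\tilde{\mathbb E}\big[(W^*+O(\epsilon))\,e^{W^*+O(\epsilon)}\big]=O(\epsilon).$$

Rewards are nonnegative with sum at most $1$, and $\tilde{\mathbb P}(A_H)=1-O(\epsilon)$ by Lem. 7 and the first step. So (7) is within $O(\epsilon)$ of $\tilde{\mathbb E}\sum_tr_t$, which is within $O(\epsilon)$ of $V^\pi_{w,p}$. $\square$

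**Proof of Theorem 2.** By Lem. 1(b) and (5), the stored sums are bounded by $\mathrm{poly}(n)$. Together with the time and the region, they take $n^{O(1)}$ values. The function $F$ takes at most $(2X^{15}+1)^J=\exp(O(\log^{2k}X))$ values. Since $X=O(\epsilon^{-1}\log n)$ and $(\log\log n)^{2k}=O(\log n)$, the library has $\mathrm{poly}(H)\exp(O(\log^{2k}(1/\epsilon)))$ entries.

Its vectors and update probabilities can be written down in time polynomial in this bound and $N$. Apply Lem. 8 and Proposition 1, with $\epsilon$ divided by a constant. $\square$

### A.4 Writing into the Posterior

Let $\mu$ be uniform on $\Delta_k$ and let $x=(p_1,\dots,p_{k-1})$. For a large integer $D$ and a small rational constant $c_0>0$, set

$$\delta=c_0D^{2-k},\qquad\ell=\lceil D\log_2(1/\delta)\rceil,\qquad M=(D+1)^{k-1}-1.$$

Then $\ell=\Theta(D)$ for $k=2$ and $\ell=\Theta(D\log D)$ for $k\ge3$. In both cases $M\ell=\Theta(\Lambda_k(\ell))$.

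Let $a_0=0,a_1,\dots,a_M$ enumerate $\{0,1/D,\dots,1\}^{k-1}$, and put

$$f_i(p)=1-\delta\,a_i^\top x\in[1-\delta,1],\qquad g_i=\prod_{j\ne i}f_j.$$

Note that $f_0=1$, so $g_i=g_0/f_i$.

**Lemma 9.** *There are linear combinations $Q_0,\dots,Q_M$ of the $g_i$ with $\mathbb E_\mu[g_iQ_j]=\mathbb 1[i=j]$. Their coefficients are rational, bounded by $2^{O(\ell)}$, and computable in time $\mathrm{poly}(\ell)$.*

*Proof.* We take as coefficients the entries of the inverse Gram matrix of the $g_i$ in $L^2(\mu)$. It suffices to show that $\|\sum_iy_ig_i\|_{L^2(\mu)}\ge2^{-O(\ell)}$ whenever $\|y\|_\infty=|y_j|=1$.

A Lagrange basis polynomial for the nodes $0,1/D,\dots,1$ has a numerator whose absolute coefficients sum to at most $2^D$. Its denominator has absolute value $i!(D-i)!/D^D\ge(2e)^{-D}$. Now take the tensor product of such polynomials that equals $1$ at $a_j$ and $0$ at the other nodes, and sum its values with weights $y_i$. The result is $y_j$, so some multi-index $\nu\in\{0,\dots,D\}^{k-1}$ has

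$$\Big|\sum_iy_ia_i^\nu\Big|\ge(4e)^{-(k-1)D}.$$

Let $\Pi$ be the Taylor polynomial of degree $kD$ of

$$\sum_iy_i/f_i=\sum_{h\ge0}\delta^h\sum_iy_i(a_i^\top x)^h.$$

Its coefficient of $x^\nu$ has absolute value at least $(\delta/4e)^{(k-1)D}$.

Every coefficient of a polynomial of degree $kD$ is at most $2^{O(D)}$ times its $L^2(\mu)$ norm. This follows by expanding it in orthonormal tensor Legendre polynomials on the cube $[0,1/k]^{k-1}$, whose coefficients are $2^{O(D)}$. Hence $\|\Pi\|_{L^2(\mu)}\ge C_1^{-D}\delta^{(k-1)D}$, where $C_1\ge1$ does not depend on $c_0$.

The Taylor remainder is at most $2(M+1)\delta^{kD+1}\le(2^k\delta)^D\delta^{(k-1)D}$. For $c_0\le1/(2^{k+1}C_1)$ this is at most half of the last bound. So $\|\sum_iy_i/f_i\|_{L^2(\mu)}\ge2^{-O(\ell)}$. Finally, $g_0\ge(1-\delta)^M\ge2^{-O(D)}$ because $\delta M=O(D)$. $\square$

**Proof of Theorem 3.** We treat the Bayesian problem first, and temporarily allow rewards of any sign and size.

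*The instance.* Given a 3-CNF formula with $v$ variables and $n_c=O(v^3)$ clauses, take the least $D$ with $M\ell\ge v$. Then $M\ell=O(v)$. Split the variables into $M$ blocks of at most $\ell$, and identify an assignment of block $i$ with an integer $b_i\in[0,2^\ell)$.

Let $\omega_i$ be the probability that a random literal of a random clause lies in block $i$. Let $\zeta_i=\mathbb E_\mu\prod_{j<i}f_j\ge2^{-O(\ell)}$, and let $\eta=2^{-C_2\ell}$ for a large constant $C_2$. An episode has three phases.

1. *Write.* For $i=1,\dots,M$, the agent chooses $b_i$ and pays $\omega_ib_i^2/\zeta_i$. It continues with probability $f_i(p)-\eta b_i$, and otherwise enters a sink with zero reward.
2. *Claim.* A uniformly random clause is shown. For each of its three literals, the agent names a value for that literal's block. At least one literal must be true under its named value. One of the three literals is then drawn uniformly. Let $i$ be its block and $z$ its named value.
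3. *Read.* Write $-2zQ_i/\eta-z^2Q_0=\sum_jy_jg_j$. An index $j\in\{0,\dots,M\}$ is drawn uniformly. The agent then faces $M$ steps with survival probabilities $f_h(p)$ for $h\ne j$, and receives $(M+1)y_j$ if it survives them all.

All transition probabilities are affine in $p$ and lie in $[0,1]$ on $\Delta_k$, so this is a mixture of $k$ kernels. Unavailable actions can be treated as copies of available ones.

*Its value.* Deterministic policies suffice for the Bayesian problem. Such a policy consists of a vector $b$ and one claim per clause. It survives the first phase with probability

$$\prod_{i\ge1}(f_i-\eta b_i)=g_0-\eta\sum_{i\ge1}b_ig_i\pm\eta^22^{O(\ell)}.$$

Given $p$, $i$ and $z$, the third phase pays $-2zQ_i(p)/\eta-z^2Q_0(p)$ in expectation. By Lem. 9, the $\mu$-average of the product of these two quantities is $2zb_i-z^2\pm\eta2^{O(\ell)}$. The expected payment in the first phase is $\sum_i\omega_ib_i^2\pm\eta2^{O(\ell)}$. The value is therefore

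$$-\mathbb E(b_i-z)^2\pm\eta\,2^{O(\ell)},\tag{8}$$

where the expectation is over the clause and the literal. The hidden constant does not depend on $C_2$, so we can make the error at most $1/(12n_c)$.

If $b$ satisfies the formula, truthful claims give value at least $-1/(12n_c)$. If the formula is unsatisfiable, every $b$ falsifies some clause, and one value named for that clause is wrong. The value is then at most $-1/(4n_c)$.

*Part (a).* The horizon is $H_0=O(M)$, the rewards are bounded in absolute value by some $B=2^{O(\ell)}$, and the instance can be built in time $2^{O(\ell)}$. Replace the reward $r$ of every step, including steps in the sink, by $(r+B)/(2BH_0)$. This meets the normalization of Section 2.1 and leaves a gap of $2^{-O(\ell)}$.

So $\epsilon$-solving with a suitable $\epsilon=2^{-\Theta(\ell)}$ decides satisfiability. The running time in (a) would be $2^{O(\ell)+o(M\ell)}=2^{o(v)}$, which contradicts ETH.

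*Part (b).* Modify the instance as follows. Each $b_i$ is drawn uniformly by the environment and shown in the state for one step only. We set $\omega_i=1/M$. In the second phase a uniform index $i$ is shown, and the agent names any $z$.

By linearity, (8) holds for every policy, now with $b$ uniform and the policy run along the surviving history. Choose $C_2$ so that the error is at most $1/(8M)$. Remembering $b$ gives value at least $-1/(8M)$. So a controller within $1/(4M)$ of the optimum has $\sum_i\Pr(z\ne b_i\mid i)\le1/2$.

Run this controller on every index $i$, each time from the memory it holds at the end of the first phase. This recovers all of $b$ with probability at least $1/2$. The state at that moment does not depend on $b$, so the controller has at least $2^{M\ell-1}$ memory states. Normalizing the rewards as before proves (b).

*The robust problem.* Take either normalized instance, with horizon $H_0$ and Bayesian value $V^*$. Let $B_c(p)$ be the probability that $H_0$ independent draws from $p$ have count vector $c$. There are $K=\mathrm{poly}(H_0)$ count vectors, and $\mathbb E_\mu B_c=1/K$ for each of them.

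A transition can be generated by drawing a hidden index from $p$ and using that coordinate of $\varphi$. Given the counts of the hidden indices, the law of the trajectory does not depend on $p$. So a Bayes-optimal policy has value $\sum_cv_cB_c(p)$ for some $v_c\in[0,1]$, and $V^*=\sum_cv_c/K$.

Build a new instance whose first step selects one of $K+1$ branches uniformly: the old instance, or a count vector $c$. In branch $c$ the agent either takes a sure reward $1/K$ or bets. If it bets, $H_0$ indices are drawn from $p$, their counts are kept in the state, and the agent receives $1$ if the final counts equal $c$.

Under $\mu$ both choices are worth $1/K$, so no policy has average value above $(V^*+1)/(K+1)$. Conversely, let the agent play the Bayes-optimal policy in the old instance and bet with probability $1-v_c$ in branch $c$. For every $p$ this earns

$$\frac1{K+1}\sum_c\Big(v_cB_c(p)+(1-v_c)B_c(p)+\frac{v_c}K\Big)=\frac{1+V^*}{K+1}.$$

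Hence the robust value over $\Delta_k$ is exactly $(1+V^*)/(K+1)$. Moreover, averaging over $\mu$ shows that an $\epsilon$-optimal robust policy is $(K+1)\epsilon$-optimal for the Bayesian problem in the old instance. Since $K=\mathrm{poly}(\ell)$, both (a) and (b) carry over. $\square$

## Appendix B: Related Work

Earlier tractable robust models with coupled uncertainty restore a form of rectangularity, through a deviation budget (Mannor et al., 2016) or independent factors (Goyal and Grand-Clément, 2023). Grand-Clément et al. (2024) characterize the sets that are compatible with dynamic programming. Li et al. (2023) treat general affine ambiguity sets but optimize over stationary policies, and Kumar et al. (2025) study policy evaluation for norm balls. Our guarantees are relative to the best history-dependent policy, which is the benchmark of Suilen and Pérez (2026).

For continuous parameters with a prior, Arming et al. (2018) discretize the parameter and call a POMDP solver. For finitely many environments and undiscounted objectives, Raskin and Sankur (2014) prove NP-hardness with two environments. Bordais and Raskin (2026) approximate the value in polynomial or exponential space, depending on the encoding. Golowich et al. (2022) obtain quasi-polynomial planning and an ETH lower bound for POMDPs under an observability assumption, which our models need not satisfy.

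Several of our ingredients come from earlier work.

- The bilinear query against reference dynamics is due to Nikulski et al. (2026).
- Planning over a greedy packing of reachable beliefs is due to Hsu et al. (2007).
- A linear program for worst-case planning over occupancies computed under a mixture prior appears, with exact counts, in arXiv:2612.24038.
- A product of nonnegative linear forms is proportional to the generating function of a Poisson multinomial distribution. The idea in Lem. 4 of matching low-order moments comes from the covers of Daskalakis and Papadimitriou (2015) and Diakonikolas et al. (2016), and the growth rate $\Lambda_k$ for $k\ge3$ already appears in the latter.
- The unbiased rounding in A.3 follows approximate counting (Morris, 1978), and the region tree is a cutting-plane scheme.

What is new here is the pair of planning algorithms, the library of size polynomial in the horizon, and the matching lower bounds on time and memory.
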